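\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Eb}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Information Leakage in Index Coding When the Sensitive Messages Are Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study leakage to a guessing adversary in index coding when the server knows the adversary's side information but not which messages are sensitive.
Messages are independent, uniform and asymptotically long, and decoding is error-free.
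The secrecy of a set of messages is its size minus its leakage rate.
For unicast problems, where no message is wanted by two receivers, we show that one deterministic code gives every set at least half of the secrecy of the best code designed for that set.
If the side information is also symmetric, the fraction improves to two thirds.
Both constants are optimal, even over stochastic nonlinear codes, and no positive constant holds once a message may be wanted by two receivers.
For an adversary without side information, we also determine which fractions of the optimal secrecy and of the optimal saving in broadcast length can be guaranteed together over all unicast problems.
\end{abstract}

\section{Introduction}\label{sec:intro}

In index coding \cite{birk,baryossef}, a single broadcast serves several receivers, each of which already holds some of the messages.
An adversary who overhears the broadcast can use it to guess the messages, and the resulting gain in its success probability measures the information leakage \cite{smith,issa}.

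Liu et al.\ first studied this leakage when every message unknown to the adversary must be protected \cite{liu21}.
They then observed that if only a set $S$ of messages is sensitive, the others can serve as keys \cite{liu22}.
They found the least leakage of deterministic scalar linear codes and gave a general lower bound.
The journal version \cite{liu22j} characterizes the optimal leakage rate by the broadcast rate of a problem with one extra receiver.
These codes are designed for a given $S$.
However, the server may not know what the adversary is after, several adversaries may be after different things, and a message may become sensitive after it has been sent.
The server then cannot tell which messages it may spend as keys.
We ask how much secrecy this ignorance costs.

A toy example shows that it costs something.
Place six binary messages on a path, and let receiver $i$ want $X_i$ and know its neighbors.
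The codeword $(X_1\oplus X_2,X_3\oplus X_4,X_5\oplus X_6)$ reveals nothing about $(X_1,X_3,X_5)$.
The codeword $(X_1,X_2\oplus X_3,X_4\oplus X_5,X_6)$ reveals nothing about $(X_3,X_4)$.
No valid code hides both sets (Example~\ref{exm:path}).
Time sharing among $k$ candidate sets guarantees each a fraction $1/k$ of its optimal secrecy, but $n$ messages give $2^n$ candidates.

Earlier notions of security for many sets at once, such as weak and block security \cite{dau,ong}, require all sets up to a given size to be perfectly hidden.
We instead compare every set, of any size, with its own optimum.
This is closer in spirit to maximal recoverability in storage \cite{gopalan}, where the competing codes are linear and share a fixed pattern of parity checks.
To our knowledge, the question has not been considered for index coding.

Section~\ref{sec:model} sets up the model, in which the adversary's side information is known and the messages are long.
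In Section~\ref{sec:ach}, we show that for every unicast problem one code attains $1/2$ of the optimal secrecy of all sets simultaneously, and $2/3$ if the side information is symmetric.
In Section~\ref{sec:conv}, we prove that both constants are optimal and that the unicast assumption is necessary.
For an adversary without side information, the two sections also give the exact worst-case tradeoff between this guarantee and compression over unicast problems.

\section{Problem Formulation}\label{sec:model}

\subsection{System Model and Preliminaries}

We use the model of \cite{liu22}.
The messages $X_v$, $v\in V=[n]$, are independent and uniform on $\Fb_q^t$.
Receiver $i$ wants $X_{W_i}$ and knows $X_{A_i}$, where $W_i\cap A_i=\emptyset$.
A code maps $X_V$, possibly at random, to a codeword $Y\in[M]$.
It is \emph{valid} if $(Y,X_{A_i})$ determines $X_{W_i}$ for every $i$, and its rate is $R=t^{-1}\log M$.
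Logarithms and entropies are to base $q$.
The \emph{broadcast rate} $\beta=\beta(\Gamma)$ of a problem $\Gamma$ is the infimum of the rates of valid codes.
The subproblem $\Gamma(J)$ is obtained by deleting all messages outside $J$.

A problem is \emph{unicast} if each message is wanted by at most one receiver.
In that case we set $N_v=A_i$ if $v\in W_i$, and $N_v=\{v\}$ if nobody wants $v$.
A unicast problem is \emph{symmetric} if $u\in N_v\Leftrightarrow v\in N_u$ whenever $u$ and $v$ are both wanted.
These classes contain the problems given by directed and by undirected side information graphs \cite{baryossef}, respectively.

We write $v$ for $\{v\}$, and $c(T)=\sum_{v\in T}c_v$ for $c\in\mathbb R^V$.
Inequalities between vectors or set functions are pointwise.

\subsection{Secrecy Metric}

Suppose that the adversary knows $X_K$ and makes one guess at $X_S$, where $S\cap K=\emptyset$.
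It succeeds with probability
\[
{\rm P_s}(S)=\Eb\Big[\max_{x_S}P(x_S|Y,X_K)\Big].
\]
We call $\Ec(S)=-t^{-1}\log{\rm P_s}(S)$ the \emph{secrecy} of $S$.
The leakage rate of \cite{liu22} is $\Lc=|S|-\Ec(S)$.
Let $\Ec^*(S)$ be the supremum of $\Ec(S)$ over all valid codes of all lengths.

The set $K$ is fixed and known to the server.
A valid code for $\Gamma(V\setminus K)$, sent along with $X_K$, is valid for $\Gamma$.
Conversely, a valid code for $\Gamma$ gives a stochastic code for $\Gamma(V\setminus K)$ with codeword $(Y,X_K)$.
Both operations preserve every $\Ec(S)$, and subproblems inherit the unicast and symmetric properties.
As far as secrecy is concerned, nothing is lost by taking $K=\emptyset$, and we do so from now on.

A pair $(a,b)\in[0,1]^2$ is \emph{achievable} if for every $\epsilon>0$ there is one valid code with
\begin{align*}
n-R&\ge a(n-\beta)-\epsilon,\\
\Ec(S)&\ge b\,\Ec^*(S)-\epsilon\quad\text{for all }S\subseteq V.
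\end{align*}
Thus $a$ is a fraction of the optimal saving over uncoded transmission, and $b$ is a fraction of the optimal secrecy.
The \emph{universal secrecy ratio} $\gamma(\Gamma)$ is the largest $b$ for which $(0,b)$ is achievable.

\subsection{Admissible Entropy Functions}

Call a finitely supported random vector $Z=(Z_v,v\in V)$ \emph{admissible} if $Z_{A_i}$ determines $Z_{W_i}$ for every $i$.
Such vectors are studied as storage codes and guessing strategies \cite{mazumdar,riis,gadouleau}.
Let $\Cc$ be the closure of the set of functions $S\mapsto\alpha H(Z_S)$ with $\alpha\ge0$ and $Z$ admissible, and let
\[
\Hc=\Hc(\Gamma)=\{h\in\Cc:h(v)\le1\text{ for all }v\}.
\]
Taking independent copies shows that $\Cc$ is a convex cone.
Its members are monotone and submodular, and $\Hc$ is compact.
Write $h(S|T)=h(S\cup T)-h(T)$.
Conditioning on a value of $Z_T$ preserves admissibility, so averaging over that value gives
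\begin{equation}\label{eq:cond}
h\in\Cc\quad\Longrightarrow\quad h(\,\cdot\,|T)\in\Cc .
\end{equation}

We will use the type class construction of \cite{chan}.
Given an admissible $Z$, choose types of length $\ell$ that are supported within the support of $Z$ and converge to its distribution.
Let $Z^{(\ell)}$ be uniform on the sequences of the chosen type.
Then $Z^{(\ell)}$ is admissible.
By permutation symmetry, each $Z^{(\ell)}_S$ is uniform on a marginal type class, of size $q^{\ell H(Z_S)+o(\ell)}$.

The next lemma is the covering argument of \cite{alon,mazumdar}, applied to all sets $S$ at once.

\begin{lemma}\label{lem:op}
For every valid code there is $h\in\Hc$ with $R\ge n-h(V)$ and $\Ec\le h$.
Conversely, for $h\in\Hc$, $\epsilon>0$ and all large $t$, some valid deterministic code has $R\le n-h(V)+\epsilon$ and $\Ec\ge h-\epsilon$.
\end{lemma}

\begin{IEEEproof}
Given any value of $Y$, the vector $X_V$ is admissible.
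Hence $h(S)=t^{-1}H(X_S|Y)$ lies in $\Hc$.
We have $tR\ge I(X_V;Y)=t(n-h(V))$.
Also $\Ec\le h$, by Jensen's inequality and because min-entropy is at most entropy.

For the second part we may assume, by approximation, that $h(S)=\alpha H(Z_S)$ with $\alpha>0$ and $h(v)<1$ for all $v$.
Take $\ell=\lfloor\alpha t\rfloor$.
For large $t$, the values of each $Z_v^{(\ell)}$ can be labeled by distinct elements of $\Fb_q^t$.
The support of $Z^{(\ell)}$ becomes a set $\Ic\subseteq\Fb_q^{nt}$.
Its projection $\Ic_S$ onto $S$ has size $q^{th(S)+o(t)}$, and all fibers of this projection have size $|\Ic|/|\Ic_S|$.

Choose $M=\lceil(1+nt\ln q)q^{nt}/|\Ic|\rceil$ independent uniform translates of $\Ic$.
The expected number of uncovered points is less than one, so some choice covers $\Fb_q^{nt}$.
Let $Y$ be the index of the first translate containing $X_V$.
This code is valid, since $x_{A_i}$ determines $x_{W_i}$ within each translate.
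Its rate is $n-h(V)+o(1)$, and
\[
{\rm P_s}(S)=\sum_y\max_{x_S}P(y,x_S)\le\frac{M|\Ic|}{q^{nt}|\Ic_S|}\le\frac{2+nt\ln q}{|\Ic_S|}
\]
for every $S$.
\end{IEEEproof}

It follows that $\Ec^*(S)=\max_{h\in\Hc}h(S)$, that $\Ec^*(V)=n-\beta$, and that $|S|-\Ec^*(S)$ is the optimal leakage rate $\Lc^*$ of \cite{liu22}.
Moreover, $(a,b)$ is achievable if and only if some $h\in\Hc$ satisfies
\begin{equation}\label{eq:ab}
h(V)\ge a\,\Ec^*(V)\quad\text{and}\quad h\ge b\,\Ec^* .
\end{equation}
In particular, if $(a,b)$ is achievable, then so is $(b,b)$.

\begin{remark}
The equivocation $t^{-1}H(X_S|Y)$ lies in $\Hc$ and dominates $\Ec$.
All results below therefore also hold when leakage is measured by mutual information.
\end{remark}

\section{A Universal Deterministic Index Code}\label{sec:ach}

Throughout this section, the problem is unicast.
We start from an admissible vector of largest total entropy and leave some room in each coordinate.
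We fill that room with many short hashes of the side information, which carry entropy to the sets that lack it.

Entropy can enter a set $T$ only through its \emph{boundary}
\[
\partial T=\{v\in T:N_v\not\subseteq T\}.
\]
Let $T^\circ=T\setminus\partial T$.
We first describe the effect of one hash.
The formula is that of a principal extension of an entropy function \cite{matus,matuscsirmaz}.
What matters here is that the hash can be stored at $v$ without destroying admissibility.

\begin{lemma}\label{lem:hash}
Let $h\in\Cc$, $v\in V$ and $\delta\ge0$. Then $\Cc$ contains
\[
h'(S)=\begin{cases}\min\{h(S)+\delta,\ h(S\cup N_v)\},&v\in S,\\ h(S),&v\notin S.\end{cases}
\]
\end{lemma}

\begin{IEEEproof}
By scaling and continuity, assume that $h$ is the entropy function of an admissible vector, and let $Z=Z^{(\ell)}$ be its type class version.
Given any value of $Z_S$, the variable $Z_{N_v}$ is uniform on $\nu_S=q^{\ell h(N_v|S)+o(\ell)}$ values.
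Let $\xi$ be a uniformly random map from the support of $Z_{N_v}$ to a set of size $\nu=\lceil q^{\ell\delta}\rceil$, and put $Z'=\xi(Z_{N_v})$.

For each fixed $\xi$ we have $H(Z'|Z_S)\le\log\min\{\nu,\nu_S\}$.
Given a value of $Z_S$, the collision probability of $Z'$ has mean at most $1/\nu+1/\nu_S$ over $\xi$.
Entropy is at least collision entropy, so Jensen's inequality gives
\[
\Eb_\xi H(Z'|Z_S)\ge\log\min\{\nu,\nu_S\}-1 .
\]
Summing over $S$, we find one $\xi$ for which every $H(Z'|Z_S)$ is within $2^n$ of its upper bound.

Replace $Z_v$ by $(Z_v,Z')$.
If a receiver wants $v$, it knows $Z_{N_v}$ and can compute $Z'$.
Every other receiver wants the same variables as before and knows at least as much.
The new vector is thus admissible, and its entropy function is $\ell h'+o(\ell)$.
\end{IEEEproof}

Repeated hashing acts like random network coding on a cyclic network unrolled in time \cite{ahlswede}.
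It yields the following lemma.

\begin{lemma}\label{lem:spread}
Let $h_0\in\Cc$ and $c\in\mathbb R_{\ge0}^V$, and let $\phi$ be a monotone set function with
\begin{equation}\label{eq:cut}
\phi(T)\le h_0(T)+c(\partial T)\quad\text{for all }T\subseteq V.
\end{equation}
Then some $h\in\Cc$ satisfies $h\ge\max\{h_0,\phi\}$ and $h(v)\le h_0(v)+c_v$ for all $v$.
\end{lemma}

\begin{IEEEproof}
Replacing $\phi$ by $\max\{h_0,\phi\}$, we may assume $\phi\ge h_0$.
Fix a positive integer $\rho$.
A \emph{round} applies Lemma~\ref{lem:hash} at each $v$ in turn, with $\delta=c_v/\rho$.
Let $h_j$ be the result of $j$ rounds starting from $h_0$.

No step decreases any value.
A step at $v\in\partial S$ either adds $c_v/\rho$ to the value at $S$, or makes it equal to the current value at $S\cup N_v\supsetneq S$.
Hence, for every $S$ and $j\ge1$, at least one of the following holds:
\begin{align}
h_j(S)&\ge h_{j-1}(S)+c(\partial S)/\rho,\label{eq:gain}\\
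h_j(S)&\ge h_{j-1}(S')\quad\text{for some }S'\supsetneq S.\label{eq:grow}
\end{align}
For an integer $k$, define
\[
\phi_k=h_0+\frac{\min\{\max\{k,0\},\rho\}}{\rho}\,(\phi-h_0).
\]
This is a convex combination of $h_0$ and $\phi$, so $\phi_k(S)$ is monotone in $S$.
It is also nondecreasing in $k$, and \eqref{eq:cut} gives $\phi_k(S)\le\phi_{k-1}(S)+c(\partial S)/\rho$.

We show by induction on $j$ that $h_j(S)\ge\phi_k(S)$ for all $S$, where $k=j+|S|-n$.
For $j=0$ we have $k\le0$ and $\phi_k=h_0$.
Let $j\ge1$.
If \eqref{eq:gain} holds, then
\[
h_j(S)\ge\phi_{k-1}(S)+c(\partial S)/\rho\ge\phi_k(S).
\]
If \eqref{eq:grow} holds, then $j-1+|S'|-n\ge k$, and so $h_j(S)\ge\phi_k(S')\ge\phi_k(S)$.

Thus $h_{\rho+n}\ge\phi$.
Only the steps at $v$ change the value at $\{v\}$, so $h_{\rho+n}(v)\le h_0(v)+(1+n/\rho)c_v$.
Any limit point as $\rho\to\infty$ has the required properties.
\end{IEEEproof}

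We will apply Lemma~\ref{lem:spread} to multiples of the monotone function
\[
F(S)=\min_{T\supseteq S}\big(|T|-\beta(\Gamma(T^\circ))\big).
\]
To verify \eqref{eq:cut} without knowing any broadcast rate, we use the set of \emph{price vectors}
\[
\Pc=\Big\{p\in\mathbb R_{\ge0}^V:h(V)\le\sum_vp_vh(v)\text{ for all }h\in\Cc\Big\}.
\]
It is closed and convex, it contains the all-ones vector $\mathbf 1$, and it is preserved by increasing coordinates.

\begin{lemma}\label{lem:price}
Let $p\in\Pc$.
\begin{enumerate}
\item For every $T$, we have $\Ec^*(T)\le F(T)\le|\partial T|+p(T^\circ)$.
\item If $y\ge0$ and $p$ minimizes $p\cdot y$ over $\Pc$, then some $h^*\in\Cc$ satisfies $h^*(v)\le y_v$ for all $v$ and $h^*(T)\ge\sum_{v\in T}p_vy_v$ for all $T$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $J=T^\circ$.
If $Z$ is admissible, then given any value of $Z_{\partial T}$, the vector $Z_J$ is admissible for $\Gamma(J)$.
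So for $h\in\Hc$, the restriction of $h(\,\cdot\,|\partial T)$ to subsets of $J$ lies in $\Hc(\Gamma(J))$, and
\[
h(T)=h(\partial T)+h(J|\partial T)\le|\partial T|+|J|-\beta(\Gamma(J)).
\]
As this holds for all $T$ and $h$ is monotone, $\Ec^*\le F$.
Conversely, an admissible vector for $\Gamma(J)$, extended by constants, is admissible for $\Gamma$.
Hence $|J|-\beta(\Gamma(J))\le p(J)$, which proves the first part.

For the second part, let $\sigma(y)$ be the maximum of $h(V)$ over $h\in\Cc$ with $h(v)\le y_v$ for all $v$, and let $h^*$ attain it.
For $y'=y+\epsilon\mathbf 1$ with $\epsilon>0$, the point $h=0$ is strictly feasible, so Lagrange duality gives $p'\ge0$ with
\[
\sigma(y')=p'\cdot y'+\sup_{h\in\Cc}\Big(h(V)-\sum_vp'_vh(v)\Big).
\]
Since $\Cc$ is a cone, the supremum is zero and $p'\in\Pc$.
Thus $\sigma(y')\ge p'\cdot y\ge p\cdot y$.
Letting $\epsilon\to0$ and using compactness gives $h^*(V)\ge p\cdot y$.
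By \eqref{eq:cond},
\[
h^*(V)-h^*(T)\le\sum_vp_vh^*(v|T)\le\sum_{v\notin T}p_vy_v,
\]
and subtracting completes the proof.
\end{IEEEproof}

\begin{theorem}\label{thm:half}
For every unicast problem and every $b\in[0,1/2]$, the pair $(1-b,b)$ is achievable by deterministic codes.
In particular, $\gamma(\Gamma)\ge1/2$.
\end{theorem}

\begin{IEEEproof}
Let $p$ minimize $p(V)$ over $\Pc$, and take $h^*$ from Lemma~\ref{lem:price} with $y=\mathbf 1$.
For every $T$,
\[
bF(T)\overset{(a)}{\le}b|\partial T|+bh^*(T)\overset{(b)}{\le}b|\partial T|+(1-b)h^*(T),
\]
where (a) uses both parts of Lemma~\ref{lem:price} and (b) uses $b\le1/2$.
Apply Lemma~\ref{lem:spread} with $h_0=(1-b)h^*$, $c=b\mathbf 1$ and $\phi=bF$.
We obtain $h\in\Hc$ with $h\ge bF\ge b\,\Ec^*$ and
\[
h(V)\ge(1-b)p(V)\ge(1-b)\Ec^*(V).
\]
Lemma~\ref{lem:op} turns $h$ into deterministic codes.
\end{IEEEproof}

This construction leaves the same room in every coordinate.
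With symmetric side information, we gain by leaving more room where the price is low.
We balance the prices by minimizing a separable convex function, as is done for polymatroid bases in \cite{fujishige}.

\begin{theorem}\label{thm:sym}
Every symmetric unicast problem has $\gamma(\Gamma)\ge2/3$, and deterministic codes suffice.
\end{theorem}

\begin{IEEEproof}
Let $\psi(x)=\min\{2x,3/2\}$ and $\Psi(x)=\int_0^x\psi$.
Since $\Psi(x)\to\infty$ as $x\to\infty$, some $p$ minimizes $\sum_v\Psi(p_v)$ over $\Pc$.
Set
\[
y_v=\psi(p_v),\qquad g_v=p_vy_v,\qquad c_v=3/2-y_v .
\]
By first-order optimality, $p$ also minimizes $p'\cdot y$ over $p'\in\Pc$.
Lemma~\ref{lem:price} gives $h^*\in\Cc$ with $h^*(v)\le y_v$ and $h^*(T)\ge g(T)$.
If $p_v\le3/4$, then $g_v=2p_v^2$ and $g_v+c_v=1+2(p_v-1/2)^2$.
Otherwise $g_v>1$.
In both cases,
\begin{equation}\label{eq:gc}
g_v+c_v\ge1\quad\text{and}\quad g_v\ge\min\{2p_v^2,1\}.
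\end{equation}

We next use symmetry to show that $g\in\Pc$.
Placing a uniform symbol on one unwanted message, and constants elsewhere, is admissible.
So is placing the same symbol on two wanted messages $u,v$ with $u\in N_v$.
Hence $p_u\ge1$ for every unwanted $u$, and $p_u+p_v\ge1$ whenever $v$ is wanted and $u\in N_v$.

For $\theta\in(0,1/2)$, let $V_0=\{v:p_v<\theta\}$ and $V_1=\{v:p_v>1-\theta\}$.
Every $v\in V_0$ is wanted and has $N_v\subseteq V_1$.
For $h\in\Cc$ we therefore have $h(v|V_1)=0$ on $V_0\cup V_1$, and \eqref{eq:cond} yields
\begin{align*}
h(V)&=h(V_1)+h(V|V_1)\\
&\le\sum_{v\in V_1}h(v)+\sum_{v\notin V_0\cup V_1}p_vh(v).
\end{align*}
So $p$ remains in $\Pc$ when its entries are changed to $0$ on $V_0$ and to $1$ on $V_1$.
Averaging over a uniform $\theta$ gives $\bar p\in\Pc$ with
\[
\bar p_v=\begin{cases}2p_v^2,&p_v\le1/2,\\ 1-2(1-p_v)^2,&1/2<p_v\le1,\\ 1,&p_v>1.\end{cases}
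\]
Since $2x^2+2(1-x)^2\ge1$ for all $x$, we have $\bar p_v\le\min\{2p_v^2,1\}\le g_v$.
Thus $g\in\Pc$.

Now, for every $T$,
\begin{align*}
F(T)&\overset{(a)}{\le}|\partial T|+g(T^\circ)\\
&\overset{(b)}{\le}c(\partial T)+g(T)\le c(\partial T)+h^*(T),
\end{align*}
where (a) is the first part of Lemma~\ref{lem:price} applied to $g$, and (b) follows from \eqref{eq:gc}.
Lemma~\ref{lem:spread} gives $h\in\Cc$ with $h\ge F\ge\Ec^*$ and $h(v)\le3/2$ for all $v$.
Then $\frac23h\in\Hc$, and Lemma~\ref{lem:op} applies.
\end{IEEEproof}

The proofs also say something about a single known set $S$.
They estimate its optimal secrecy by broadcast rates of subproblems of $\Gamma$ itself, without the extra receiver of \cite{liu22,liu22j}.

\begin{corollary}
For every unicast problem, there is a monotone submodular function $h$ with
$\frac12F\le h\le\Ec^*\le F$.
For symmetric unicast problems, $\frac12$ can be replaced by $\frac23$.
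\end{corollary}

\begin{remark}
Theorems~\ref{thm:half} and~\ref{thm:sym} are existence results.
The codes may be nonlinear, and we give no bound on their length or complexity.
\end{remark}

\section{Upper Bounds on $\gamma$}\label{sec:conv}

We begin with the toy example from Section~\ref{sec:intro}.

\begin{example}\label{exm:path}
For the path on six messages, every $h\in\Hc$ satisfies
\begin{align*}
4&\ge h(\{2,4\})+h(\{3,5\})\\
&=h(\{1,2,3,4\})+h(\{3,4,5,6\})\\
&\ge h(\{3,4\})+h(V).
\end{align*}
Since $\Ec^*(\{3,4\})=2$ and $\Ec^*(\{1,3,5\})=3$, we get $\gamma\le4/5$.
\end{example}

To amplify this conflict, we use a set $B$ of messages called \emph{hubs}.
A \emph{ring} on distinct hubs $w_1,\dots,w_L$, where $L\ge2$, is a set $O=\{o_1,\dots,o_L\}$ of new messages.
Each $o_l$ is wanted by one receiver, with $N_{o_l}=\{o_{l-1},w_l\}$ and $o_0=o_L$.
Since $o_1$ and $B$ determine $O$, we have $h(O|B)\le1$ for $h\in\Hc$.
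The next lemma shows that when its hubs are nearly independent, a ring must choose between holding entropy of its own and receiving theirs.

\begin{lemma}\label{lem:ring}
Let $O$ be a ring on $D=\{w_1,\dots,w_L\}$.
For $h\in\Hc$ and $C\subseteq B$,
\[
h(O|C)\le L-(L-1)h(O|B)+\sum_{l=2}^L\Delta_l,
\]
where $\Delta_l=h(w_l|C)-h(w_l|C\cup(D\setminus w_l))$.
\end{lemma}

\begin{IEEEproof}
Let $g=h(\,\cdot\,|C)$ and $D'=D\setminus w_l$. Then
\begin{align*}
&g(o_{l-1})+g(w_l)+g(o_l)+g(D')\\
&\quad\overset{(a)}{\ge}g(\{o_{l-1},o_l,w_l\})+g(O\cup D')\\
&\quad\overset{(b)}{\ge}g(\{o_{l-1},o_l\})+g(O\cup D)\\
&\quad\overset{(c)}{\ge}g(\{o_{l-1},o_l\})+g(D)+h(O|B).
\end{align*}
Here (a) holds because $o_{l-1}$ and $w_l$ determine $o_l$, while $o_l$ and $D'$ determine the rest of the ring one message at a time.
Step (b) is submodularity, and (c) uses $C\cup D\subseteq B$.
As $\Delta_l=g(w_l)+g(D')-g(D)$, we get $g(o_l|o_{l-1})\le1-h(O|B)+\Delta_l$.
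Finally, $g(O)\le1+\sum_{l\ge2}g(o_l|o_{l-1})$.
\end{IEEEproof}

A code is free to make the hubs dependent.
We remove most of this dependence by conditioning on random hubs, as in correlation rounding \cite{raghavendra}.
For a uniformly random ordering $\pi$ of $B$, let
\begin{equation}\label{eq:d}
d_i=\Eb\,h(\pi_{i+1}|\{\pi_1,\dots,\pi_i\}),\quad0\le i<|B|.
\end{equation}
Submodularity gives $1\ge d_0\ge d_1\ge\dots\ge0$.
If $C$ and $D$ occupy fixed disjoint sets of positions in $\pi$, then
\begin{equation}\label{eq:delta}
\Eb\,\Delta_l=d_{|C|}-d_{|C|+L-1}.
\end{equation}

\begin{theorem}\label{thm:convhalf}
For every integer $r\ge2$, there is a unicast problem on which every achievable pair satisfies $a+b\le1+4/r$.
In particular, $\gamma\le1/2+2/r$.
\end{theorem}

\begin{IEEEproof}
Let $m_0=0$ and $m_j=r+r^2+\dots+r^j$.
Take $m=m_r$ hubs, wanted by nobody.
For each ordering $\pi$ of the hubs and each $j\in[r]$, add a ring $O_{\pi,j}$ of length $r^j$ on the hubs $\pi_{m_{j-1}+1},\dots,\pi_{m_j}$.
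There are $r\cdot m!$ rings.

Repeating an independent uniform symbol around each ring, with constant hubs, shows that $\Ec^*(V)\ge r\cdot m!$.
For one ring, placing an independent symbol on each pair $\{w_l,o_l\}$, with constants elsewhere, shows that $\Ec^*(O_{\pi,j})=r^j$.

Let $h$ satisfy \eqref{eq:ab}.
Put $\lambda_j=\Eb_\pi h(O_{\pi,j}|B)$ and $\lambda=\frac1r\sum_j\lambda_j$.
Subadditivity gives $h(V)\le m+\lambda r\cdot m!$, and so
\begin{equation}\label{eq:a}
a\le\lambda+1/r.
\end{equation}
With $C=\{\pi_1,\dots,\pi_{m_{j-1}}\}$, we have
\[
br^j\le h(O_{\pi,j})\le m_{j-1}+h(O_{\pi,j}|C).
\]
Apply Lemma~\ref{lem:ring}, average over $\pi$ using \eqref{eq:delta}, and divide by $r^j$.
Since $\lambda_j\le1$, this gives
\[
b\le\frac{m_{j-1}+1}{r^j}+1-\lambda_j+\big(d_{m_{j-1}}-d_{m_j-1}\big).
\]
The first term is less than $1/(r-1)\le2/r$.
The differences in parentheses sum to at most $1$ over $j$.
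Averaging over $j$ yields $b\le1-\lambda+3/r$, and adding \eqref{eq:a} proves the first claim.
The second follows because $(\gamma,\gamma)$ is achievable.
\end{IEEEproof}

\begin{remark}
Unwanted messages are not essential here.
Give each hub $w$ a twin $w'$ and add receivers with $N_w=\{w'\}$ and $N_{w'}=\{w\}$.
Each twin is then equivalent to its hub, and the proof is unchanged.
\end{remark}

\begin{theorem}\label{thm:convsym}
For every integer $r\ge2$, there is an undirected side information graph with $\gamma\le2/3+1/r$.
\end{theorem}

\begin{IEEEproof}
Take the complete graph on $m=r+2r^2$ hubs and replace each edge by a path of three edges.
The two inner vertices of each path form a ring with $L=2$.
Placing independent symbols on the rings gives $\Ec^*(V)\ge\binom m2$.

For an ordering $\pi$ of the hubs, let $S_\pi$ be the union of the rings on the pairs $\{\pi_{r+2k-1},\pi_{r+2k}\}$, $k\in[r^2]$.
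The vertices of $S_\pi$ are adjacent to distinct hubs.
Letting each share an independent symbol with its hub gives $\Ec^*(S_\pi)=2r^2$.

Let $h\in\Hc$ satisfy $h\ge\gamma\Ec^*$, and let $\lambda$ be the average of $h(O|B)$ over all rings.
From $h(V)\le m+\lambda\binom m2$ we get $\gamma\le\lambda+1/r$.
Choose $0\le i<r$ with $d_i-d_{i+1}\le1/r$, and put $C=\{\pi_1,\dots,\pi_i\}$.
By Lemma~\ref{lem:ring} and \eqref{eq:delta},
\[
2r^2\gamma\le r+\Eb\,h(S_\pi|C)\le r+r^2(2-\lambda+1/r).
\]
Thus $2\gamma\le2-\lambda+2/r$.
Adding the two bounds gives $3\gamma\le2+3/r$.
\end{IEEEproof}

Combining Theorems~\ref{thm:half}--\ref{thm:convsym} gives the following characterization.

\begin{corollary}
The infimum of $\gamma$ is $1/2$ over unicast problems and $2/3$ over symmetric unicast problems.
With $K=\emptyset$, a pair $(a,b)\in[0,1]^2$ is achievable for every unicast problem if and only if $b\le1/2$ and $a+b\le1$.
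\end{corollary}

Lemma~\ref{lem:hash} needs the unicast assumption, since a second receiver wanting $v$ might be unable to compute the hash.
No other scheme can avoid this obstacle.

\begin{theorem}\label{thm:multi}
For every integer $r\ge2$, there is a problem with $r^4+2r^2$ messages, each wanted by at most two receivers, for which $\gamma\le2/r$.
\end{theorem}

\begin{IEEEproof}
Let $k=r^2$.
Take a $k\times k$ array of messages $e_{i,j}$, and unwanted messages $u_i$ and $w_j$ for $i,j\in[k]$.
For each $i$, one receiver knows only $u_i$ and wants row $i$.
For each $j$, one receiver knows only $w_j$ and wants column $j$.
Every $h\in\Hc$ is then at most $1$ on each row and on each column.

For a permutation $\pi$ of $[k]$, let $S_\pi=\{e_{\pi_j,j}:j\in[k]\}$.
Placing an independent symbol on each triple $\{e_{\pi_j,j},u_{\pi_j},w_j\}$ gives $\Ec^*(S_\pi)=k$.
On the other hand, conditioning on rows $\pi_1,\dots,\pi_{r-1}$ gives
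\[
h(S_\pi)\le r-1+\sum_{j=r}^kh\big(e_{\pi_j,j}\,|\,\{e_{\pi_1,j},\dots,e_{\pi_{r-1},j}\}\big).
\]
For uniform $\pi$, the $j$th summand has mean $d_{r-1}$, defined as in \eqref{eq:d} with column $j$ in place of $B$.
For a column, $d_0+\dots+d_{r-1}\le1$, and so $d_{r-1}\le1/r$.
Hence some $\pi$ has $h(S_\pi)\le2r=(2/r)\Ec^*(S_\pi)$.
\end{IEEEproof}

\begin{remark}
Knowledge of $K$ is also necessary for a constant guarantee.
In an undirected star, one leaf can be perfectly hidden from an adversary who knows all the other leaves, by using the center as a key.
For any one code, however, these $n-1$ secrecies sum to at most $t^{-1}H(X_{\rm leaves}|Y)\le1$.
\end{remark}

\end{document}
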